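\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\pf}{\noindent Proof. \quad}
\newcommand{\epf}{\hfill $\square$ \medskip}

\begin{document}
\title{Airy fluctuations at most boundary points of directed solid-on-solid models with periodically coupled rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Independent uniform heights, arranged in $M$ rows of length $N$, are conditioned to increase along the rows and to obey a doubly periodic, non-crossing system of inequalities which places each row above the next. The square lattice gives the determinantal model of Fleming and Forrester. Other choices, such as the honeycomb lattice, have no known exact solution. Suppose $M/N$ is bounded above and below. For every such system we prove that each height of the back row, at macroscopic distance from the corners, has variance of order $N^{-4/3}$. Outside a deterministic set of ${\rm O}(N^{9/10})$ of these positions, the outermost rows converge to the Airy line ensemble, with centring and scales read off from the mean of the back row at finite $N$. The limit is the same for the corresponding random linear extensions, and for heights with any continuous positive density on an interval.
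\end{abstract}

\section{Introduction}
The border between the rough part of a random surface and a facet is expected to fluctuate like the largest eigenvalue in Dyson's Brownian motion of complex Hermitian matrices. More precisely, the outermost level lines should converge to the Airy line ensemble, whose top curve is the Airy process \cite{PS02,CH14}. The physical reason is that the lines are dilute near a facet, so that the details of their interaction are forgotten (see \cite[\S 6.2]{St20}). The prediction has been confirmed for many determinantal surfaces, for example in \cite{Pe12,AH21,CDF26}.

Fleming and Forrester \cite{FF11} took up this question of universality for the directed solid-on-solid model. This is an $N\times N$ array of independent heights with common distribution $\mathcal D$, conditioned to increase along rows and columns. They found the Airy process along the back row for uniform $\mathcal D$, using a determinantal formula, and then passed to general $\mathcal D$ by a monotone change of variables. Such a change does not affect the relative order of the heights, which is always a uniformly random square Young tableau (for the boundary of the latter see \cite{Ma16}). The interaction in the model is the list of inequalities, and it remains to ask whether this list can be changed. Already when the square lattice is replaced by the honeycomb lattice, we know of no formula for the correlations.

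Two general methods apply without formulas. One is coupling with Brownian motion, which requires the number of lines to be a small power of their length \cite{BS05,BM05,DFW24}. The other is based on the Gibbs property. If the top line is known to be tight about a parabola on the scale of the expected fluctuations, then in many models the limit points can be shown to be Brownian line ensembles \cite{CH14,DW21}. A theorem of Aggarwal and Huang \cite{AH23} then identifies these up to a random affine shift. As is emphasized in \cite[\S 1.1]{AH23}, the obstacle for a surface with no exact solution is to verify the tightness and the curvature in the first place.

In this paper we overcome that obstacle, and remove the random shift, for all directed solid-on-solid models in which neighbouring rows are coupled by a doubly periodic, non-crossing system of inequalities. The class is defined in Section 2. It contains the honeycomb lattice, tableaux with a fixed number of entries in each box, and tableaux in which only every $p$-th column has to increase. The number of rows is comparable to their length $N$, so the models are fully two-dimensional. Our main result, Theorem \ref{main}, concerns the back row at macroscopic distance from the corners. For uniform heights it gives fluctuations of order $N^{-2/3}$ at every such position, and the Airy line ensemble at all but ${\rm O}(N^{9/10})$ of them. The centring and the scales are expressed through the mean of the back row at finite $N$. We know of no published proof of the limit law, or of the exponent, for the members of this class which do not reduce to the square lattice.

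Section 3 contains the two inequalities which replace the exact solution. The first says that lengthening the rows decreases the curvature of the back row, on every scale, up to an error set by the fluctuations. It comes from counting the sign changes of the difference of two samples. This idea is borrowed from Sturm's theory for differential equations (see \cite{An88}), and we implement it by Sheffield's cluster swapping \cite{Sh05}. The second inequality bounds the covariance of the numbers of heights above two levels in one column. It shows that curvature in turn bounds the fluctuations. In Section 4 the two bounds are iterated until they close at the exponent $2/3$, and the limit is identified using \cite{AH23}. Section 5 transfers the result to linear extensions and to other distributions $\mathcal D$.

\section{Definition of the model}
Fix positive integers $p,q$ and non-decreasing maps $\phi_k:\mathbb Z\to\mathbb Z$ $(k\ge1)$ such that
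\begin{equation}\label{phi}
\phi_k(0)=0,\qquad \phi_k(i+p)=\phi_k(i)+p,\qquad \phi_{k+q}=\phi_k .
\end{equation}
Let $L$ be a multiple of $p$. The model with $M$ rows and length $L$ consists of independent heights $x_k(i)$ $(1\le k\le M,\ 1\le i\le L)$, with a continuous distribution $\mathcal D$, conditioned on
\begin{equation}\label{ineq}
x_k(i)<x_k(i+1),\qquad x_{k+1}(\phi_k(i))<x_k(i)
\end{equation}
whenever both sides are defined. Row $1$ is the highest, and is called the back row.

The choice $\phi_k(i)=i$, $M=L$, is the model of \cite{FF11}. For $\phi_k(i)=p\lceil i/p\rceil$ the ranks of the heights form a rectangular tableau with $p$ entries in each box. When $p=2$, the graph of the non-redundant inequalities is the honeycomb lattice. For $\phi_k(i)=p\lfloor i/p\rfloor$ only every $p$-th column is ordered, which is a periodic case of the tableaux with walls of \cite{BMW18}.

The condition $\phi_k(0)=0$ only fixes how the rows are aligned at their ends. If it is dropped, $\phi_q\circ\cdots\circ\phi_1$ still has a periodic point modulo $p$. Moving the origins of the rows along its orbit restores (\ref{phi}), with $q$ replaced by a multiple.

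Call column $i$ \emph{full} if $p$ divides $i$, and write $i^+=p\lceil i/p\rceil$. Then $p\lfloor i/p\rfloor\le\phi_k(i)\le i^+$, and
\begin{equation}\label{full}
x_1(i)>x_2(i)>\cdots>x_M(i)\qquad\mbox{in every full column.}
\end{equation}
If $b$ is full, the only inequalities needed to link the columns $i\le b$ with the columns $i>b$ are $x_k(b)<x_k(b+1)$. Indeed, any other link has the form $x_{k+1}(b)<x_k(i)$ with $i>b$, and this follows from (\ref{full}).

Until Section 5 we take $\mathcal D$ uniform on $[0,1]$, and put $x_k(0)=0$, $x_k(L+1)=1$. The number $M$ is always assumed large. Positive constants $c,C$ may depend on $\{\phi_k\}$ and on parameters which have been fixed, such as $\Lambda,\delta,m,\epsilon$ below, but not on $M$, the length or the column. We will use three standard facts.

\medskip\noindent{\it Monotonicity.} Suppose some of the heights are given. The others are uniformly distributed subject to the inequalities (\ref{ineq}) among themselves, and to bounds of the form $l_v\le x_v\le r_v$. This law is stochastically increasing in the bounds. For if $x$ obeys the smaller bounds and $y$ the larger, then $\min(x,y)$ obeys the smaller and $\max(x,y)$ the larger, and this is the criterion of Holley and Preston \cite{Pr74}.

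\medskip\noindent{\it Log-concavity.} The heights are uniform on a convex set, so a non-constant affine function $Y$ of them has a log-concave density. If $Y$ has mean $\mu$ and standard deviation $\varsigma$, this density is at most $C\varsigma^{-1}e^{-c|y-\mu|/\varsigma}$ with absolute constants (see \cite{LV07}). Hence for an interval $J$ and for $w>0$,
\begin{equation}\label{lc}
\Pr(Y\in J)\le\frac{C|J|}{\max(\varsigma,{\rm dist}(\mu,J))},\qquad
\Pr(|Y|\le w)\ge\tfrac12\ \Longrightarrow\ \E Y^4\le Cw^4 .
\end{equation}
In particular $\E Y^4\le C(\E|Y|)^4$. A weak limit of such variables is either constant or free of atoms, and means and variances pass to the limit. (For another use of log-concavity for line ensembles see \cite{HY26}.)

\medskip\noindent{\it Free rows.} A free row of length $L$ is the increasing rearrangement $x(1)<\cdots<x(L)$ of $L$ independent uniform variables. The process $\sqrt{L+1}\,(x(i)-i/(L+1))$ converges to a standard Brownian bridge. Its maximum modulus exceeds $r$ with probability at most $Ce^{-cr^2}$, for every $L$.

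\medskip
The model consists of $M$ independent free rows conditioned on the second family of inequalities in (\ref{ineq}). Let $Z_M$ be the probability of this event. In place of an evaluation of the normalization we have the following estimate.

\begin{proposition}\label{pZ}
For each positive multiple $A$ of $p$,
\begin{equation}\label{Z}
Z_M\ge\Big((e\sqrt A)^{-\lceil L/A\rceil}\,(1+MA/L)^{-L}\Big)^M .
\end{equation}
If $M\le\Lambda L$ with $\Lambda$ fixed, the law of the back row has density at most $e^{CL}$ with respect to that of a free row.
\end{proposition}

\pf Cut each row into blocks $(j-1)A<i\le jA$. Starting from $0$, mark off consecutive intervals of length $A/(L+MA)$, and require block $j$ of row $k$ to lie in interval number $j+M-k$. These intervals are inside $[0,1]$, and (\ref{ineq}) holds as soon as each block is increasing. A block of $A'\le A$ heights has volume
$$(L+MA)^{-A'}A^{A'}/A'!\ \ge\ (L+MA)^{-A'}e^{A'}/(e\sqrt A),$$
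while a free row has density $L!\ge(L/e)^L$. This gives (\ref{Z}).

By (\ref{phi}), removing the first $q$ rows leaves a copy of the same system. So the density of the back row is at most $1/r_{M-q}$, where $r_m=Z_{m+q}/Z_m$. Now $r_m$ is the probability that $q$ free rows fit on top of the model with $m$ rows. It is the mean of a decreasing function of the back row of that model. By monotonicity this row increases with $m$, so $r_m$ decreases with $m$. Therefore
$$r_{M-q}^{\,M}\ge\prod_{j=0}^{M-1}r_{M-q+jq}\ge Z_{(q+1)M}\ge e^{-CML},$$
where the last step is (\ref{Z}) with $A=p$. \epf

\section{Uniformly distributed height variables}
In this section $M$ is held fixed while the length varies. For the model of length $L$ write
$$u_L(i)=\E\,x_1(i),\qquad d_L(i)=\E|x_1(i)-u_L(i)|,\qquad g_L(i)=-\log\big(u_L(i+1)-u_L(i)\big).$$

\subsection{The mean of the back row}
\begin{proposition}\label{pu}
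The function $u_L$ is concave on $\{0,\dots,L+1\}$, so $g_L$ is non-decreasing. For $r$ a positive multiple of $p$,
\begin{equation}\label{mono}
u_{L+r}(i)\le u_L(i)\le u_{L+r}(i+r).
\end{equation}
If $i$ and $L-i$ both lie in $[M/\Lambda,\Lambda M]$, then
\begin{equation}\label{slope}
c\le u_L(i)\le1-c,\qquad \frac cM\le u_L(i+1)-u_L(i)\le\frac CM,\qquad d_L(i)\le CM^{-1/3}.
\end{equation}
\end{proposition}

\pf Given all other heights, $x_1(i)$ is uniform on an interval whose upper end is $x_1(i+1)$ and whose lower end is at least $x_1(i-1)$. This gives the concavity. For (\ref{mono}), condition the longer model on its last $r$, or its first $r$, columns and use monotonicity.

A free row has $\Pr(x(i)>1-\eta)\le2^L\eta^{L-i}$. By Proposition \ref{pZ}, a small fixed $\eta$ then makes $\Pr(x_1(i)>1-\eta)\le1/2$, so $u_L(i)\le1-c$. By concavity $u_L(i)\ge i/(L+1)$, and $u_L(i+1)-u_L(i)$ lies between $(1-u_L(i))/(L+1-i)$ and $1/i$.

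For the last bound write each height as $\Phi(\xi)$, with $\Phi$ the normal distribution function. The vector $\xi$ is a standard Gaussian conditioned to lie in a convex cone. By the Brascamp--Lieb variance inequality \cite{BL76}, the average $\bar x$ of $x_1(i),\dots,x_1(i+w-1)$ has variance at most $1/w$. Also $\bar x-x_1(i)$ is non-negative with mean at most $Cw/M$. Take $w=\lceil M^{2/3}\rceil$. \epf

We next show that, in a long enough model, the back row is curved somewhere far from its ends.

\begin{proposition}\label{pflat}
For each $\Lambda\ge1$ there is an integer $\Lambda'\ge4\Lambda$ such that, for $L'=p\Lambda'M$ and any multiple $L$ of $p$ in $[M,\Lambda M]$,
$$g_{L'}(L'-L)-g_{L'}(L)\ge\log(1+L/L').$$
\end{proposition}

\pf Write $u=u_{L'}$ and $s=u(L+1)-u(L)$, and suppose the inequality fails. The increment of $u$ at $L'-L$ is at most $1/(L'-L)$, so $s\le(1+3L/L')/L'$. Given the columns beyond $2L$, the first $2L$ columns are stochastically smaller than $x_1(2L+1)$ times the model of length $2L$. By (\ref{slope}) this gives $u(L)\le(1-c)\,u(2L+1)$. Since also $u(2L+1)-u(L)\le(L+1)s$, we get $u(L)\le CL/L'$. Concavity gives $u(i)\le u(L)+si$ for all $i$, and so
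\begin{equation}\label{area}
\sum_{i=1}^{L'}u(i)-\frac{L'}2\le C_1M,
\end{equation}
where $C_1$ does not depend on $\Lambda'$. We show that (\ref{area}) is false for large $\Lambda'$.

Put $G_k=\sum_i(x_k(i)-x_{k+1}(i))$ and $\bar G_k=\sum_i|x_k(i)-x_{k+1}(i)|$. Since $x_{k+1}(i)\le x_k(i^+)$, we have $G_k\ge\bar G_k-2p$. The conditioning involves only the ranks of the heights, so the sum of all heights has mean $ML'/2$. Hence the left side of (\ref{area}) equals
\begin{equation}\label{area2}
\sum_{k=1}^{M-1}(1-k/M)\,\E G_k .
\end{equation}

Fix $R>0$. For two independent free rows, $\Pr(\bar G\le R)\le e^{-c_RL'}$ when $L'$ is large. To see this, recall that $L'+1$ times a free row is a random walk with standard exponential steps, conditioned to reach $L'+1$ at time $L'+1$. By the local limit theorem its first $\lfloor L'/2\rfloor$ steps have bounded density with respect to the unconditioned walk. Let $W$ be the difference of two unconditioned walks. By Donsker's theorem there is $r$ such that $\inf_y\sum_{i\le r}|y+W_i|\ge10Rr$ with probability at least $3/4$. These events are independent for disjoint blocks of $r$ steps. Except with exponentially small probability they occur in at least half of the blocks, and then $\bar G>R$.

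Now consider the $J=\lfloor M/4\rfloor$ disjoint pairs of rows $(k,k+1)$ with $k=1,3,\dots,2J-1$. In the model, the probability that at least half of them have $\bar G_k\le R$ is at most $2^Je^{-c_RL'J/2}/Z_M$. Taking first $A$ and then $\Lambda'$ large in (\ref{Z}) gives $Z_M\ge e^{-c_RL'M/20}$, so this probability is at most $1/2$. Thus (\ref{area2}) is at least $RJ/8-2pM$. For large $R$ this contradicts (\ref{area}). \epf

\subsection{Comparison of models of different lengths}
By the \emph{site} $(a,b)$ we mean column $a$ of the model of length $a+b$. From now on $a,b$ and the spacing $\ell$ are positive multiples of $p$. Let $\mathcal B_\Lambda$ be the set of sites with $M/\Lambda\le a,b\le\Lambda M$. With $u=u_{a+b}$, put
\begin{equation}\label{K}
d(a,b)=d_{a+b}(a),\qquad K_\ell(a,b)=\log\frac{u(a)-u(a-\ell)}{u(a+\ell)-u(a)}\ \ge0 .
\end{equation}
The quantity $K_\ell$ measures curvature on the scale $\ell$, and is unchanged by increasing affine maps of the heights. If $i_0<\dots<i_J$ are full columns with spacing $\ell$, the sum of the $K_\ell$ telescopes, and concavity gives
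\begin{equation}\label{tel}
g_L(i_J)-g_L(i_0)\le\sum_{j=0}^JK_\ell(i_j,L-i_j)\le g_L(i_J+\ell)-g_L(i_0-\ell).
\end{equation}

\begin{proposition}\label{pcomp}
Let $(a,b),(a',b')\in\mathcal B_\Lambda$ with $a\le a'$ and $b\le b'$, and let $\ell\le M/(2\Lambda)$. Let $d^*$ be the largest value of $d$ at the six sites $(a+j\ell,b-j\ell)$, $(a'+j\ell,b'-j\ell)$, $j=-1,0,1$. Then
\begin{equation}\label{comp}
K_\ell(a',b')\le K_\ell(a,b)+Cd^*M/\ell .
\end{equation}
\end{proposition}

\pf Put $L=a+b$. Let $x$ be a sample of length $L$, and $x'$ an independent sample of length $a'+b'$. Renumber the columns of $x'$ so that column $a'$ becomes column $a$. For $\alpha>0$ and real $\beta$ let $y=\alpha x'+\beta$, and put $D_j=y_1(a+j\ell)-x_1(a+j\ell)$. We claim that
\begin{equation}\label{sign}
\Pr(D_{-1}>0)+\Pr(D_0<0)+\Pr(D_1>0)\ge\tfrac12 .
\end{equation}

Condition on $x'$ outside the columns $1,\dots,L$. On these columns $y$ is then uniformly distributed subject to (\ref{ineq}) and to $y_k(0)<y_k(1)$, $y_k(L)<y_k(L+1)$. As column $L$ is full, we may replace $y_k(L+1)$ by $\min_{j\le k}y_j(L+1)$ without changing this law, and we do so. The sample $x$ has the same description, with boundary values $0$ and $1$.

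Form the graph on the vertices $(k,i)$, $0\le i\le L+1$, with an edge for each of the inequalities just listed. Because the $\phi_k$ are non-decreasing, it is drawn without crossings in a rectangle whose top side is the back row. Order the boundary vertices by going down column $0$ and then up column $L+1$. In each of these two columns $y-x$ is non-increasing in $k$. Hence the boundary vertices with $y<x$ form an interval in this order.

Condition further on the unordered pair $\{x_v,y_v\}$ at every interior vertex $v$. What remains is the sign of $y_v-x_v$ at each such vertex. Exchanging $x_v$ with $y_v$ preserves Lebesgue measure, so all admissible choices of signs are equally likely. Call an edge, with lower end $v$ and upper end $w$, \emph{locked} if $\max(x_v,y_v)>\min(x_w,y_w)$. Equal signs at the two ends of an edge are always admissible, and opposite signs are admissible exactly when the edge is not locked. An edge at a boundary vertex with $x_v=y_v$ is never locked. So the sign is constant on each cluster of locked edges, and on a cluster with no boundary vertex it is a fair coin toss.

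Suppose $(D_{-1},D_0,D_1)$ has signs $(-,+,-)$ and that all three vertices are joined to the boundary by locked paths. The middle path is disjoint from the other two. By planarity its endpoint lies between theirs in the order on the boundary. This is impossible, since the negative boundary vertices form an interval. Thus in every configuration, either one of the three signs differs from $(-,+,-)$, or one of the three vertices has the listed sign and lies in a cluster with no boundary vertex. For each vertex the second event is at most as likely as the first, by the coin toss. This proves (\ref{sign}).

Now let $u,u'$ be the means of the back rows of $x,x'$, and put
$$\rho=\frac{u(a)-u(a-\ell)}{u(a+\ell)-u(a-\ell)},$$
with $\rho'$ defined likewise. Choose $\alpha,\beta$ so that $(\E D_{-1},\E D_0,\E D_1)=(-w,w,-w)$ for some real $w$. Then
$$\alpha=\frac{u(a+\ell)-u(a-\ell)}{u'(a+\ell)-u'(a-\ell)}\le C,\qquad 2w=(\rho'-\rho)\big(u(a+\ell)-u(a-\ell)\big).$$
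If $w>0$, Markov's inequality bounds each term of (\ref{sign}) by $(1+\alpha)d^*/w$. So in all cases $w\le6(1+\alpha)d^*$, and by (\ref{slope}) $\rho'-\rho\le Cd^*M/\ell$. Finally $K_\ell(a,b)=\log(\rho/(1-\rho))$, and $\rho,\rho'\in[c,1-c]$ by (\ref{slope}). \epf

\subsection{Correlations within a column}
Fix a full column $i$ and let $\nu(y)$ be the number of $k$ with $x_k(i)>y$. For a determinantal process with Hermitian kernel, a bound of the following type can be read off from the two-point function. Here it comes from the periodicity in $k$. The proof is related to the martingale argument of \cite{CEP96} and to the stochastic covering property of \cite{PP14}.

\begin{proposition}\label{pcov}
For all real $y,z$ we have $\Cov(\nu(y),\nu(z))\le q^2\,\E\nu(y)$.
\end{proposition}

\pf For a random variable $W$ with continuous distribution, and bounded $f$, put $Rf(w)=f(w)-\E[f(W)\,|\,W\le w]$. Then
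\begin{equation}\label{EJ}
\Cov(f_1(W),f_2(W))=\E\big[Rf_1(W)\,Rf_2(W)\big].
\end{equation}
This identity is in \cite{EJ90}. To check it, take $W$ uniform on $[0,1]$ and integrate the derivative of $w^{-1}\int_0^wf_1\int_0^wf_2$.

Reveal $x_1(i),x_2(i),\dots$ in turn. Suppose the first $j$ values $y_1>\dots>y_j$ are known. Let $W=x_{j+1}(i)$, and let $f_z(w)$ be the conditional mean of $\nu(z)$ when $W=w$. We claim that
\begin{equation}\label{Rq}
0\le Rf_z(w)\le q .
\end{equation}
The lower bound holds because $f_z$ is non-decreasing, by monotonicity. For the upper bound, let $x$ be a sample conditioned on $y_1,\dots,y_j$ and $W=w$, and $x'$ a sample conditioned on $y_1,\dots,y_j$ and $W\le w$. We compare $x_{k+q}$ with $x'_k$ for $1\le k\le M-q$. These two arrays obey the same inequalities (\ref{ineq}).

Condition $x$ on its first $q$ rows, which impose only upper bounds. Condition $x'$ on its last $q$ rows, which impose only lower bounds. Condition also on $x_{k+q}(i)$ for $k\le j$, and note that these are at most $y_k=x'_k(i)$. The upper bound $x'_{j+1}(i)\le w$ is shared by $x_{j+1+q}(i)$, when the latter is defined. So monotonicity gives a coupling with $x_{k+q}\le x'_k$ for all $k$. The count $\nu(z)$ for $x$ then exceeds that for $x'$ by at most $q$, which is (\ref{Rq}).

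The function $f_y$ is constant for $w\le y$, so $Rf_y$ vanishes there. By (\ref{EJ}) and (\ref{Rq}), step $j+1$ contributes at most $q^2\Pr(x_{j+1}(i)>y)$ to the covariance. Summing over $j$ gives the result. \epf

\subsection{Curvature and the size of the fluctuations}
We first compare a fixed number of rows with a straight line.

\begin{proposition}\label{pbar}
Fix $m$. Let $i_1<i_2$ be full columns, $w=i_2-i_1$, and condition on all heights except those of rows $1,\dots,m$ strictly between these columns. Let $\lambda$ be an affine function of slope $s>0$, which may depend on the conditioning.

\smallskip\noindent
{\rm (i)} If $x_m\ge\lambda$ at $i_1$ and $i_2$, then $x_m\ge\lambda-rs\sqrt w$ on all of $[i_1,i_2]$, with conditional probability at least $1-Ce^{-cr^2}$.

\smallskip\noindent
{\rm (ii)} If $x_1\le\lambda$ at $i_1$ and $i_2$, and $x_{m+1}\le\lambda$ at the full columns of $[i_1,i_2]$, then $x_1\le\lambda+rs\sqrt w$ on all of $[i_1,i_2]$, with conditional probability at least $1-Ce^{-cr^2}$.
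\end{proposition}

\pf Put $\eta=rs\sqrt w/(3m+1)$. We may suppose $r$ so large that $\eta>ps$. For (i), monotonicity lets us discard row $m+1$ and lower the end values of row $k$ to $\lambda-3k\eta$. Independent free rows with these end values all stay within $\eta$ of their chords with probability at least $1-Ce^{-cr^2}$. On this event (\ref{ineq}) holds, since $\phi_k(i)\le i+p$. Conditioning on (\ref{ineq}) therefore only makes the event more likely. For (ii), raise the end values of row $k$ to $\lambda+3(m+1-k)\eta$, note that $x_{m+1}(\phi_m(i))\le\lambda(i^+)\le\lambda(i)+ps$, and argue in the same way. \epf

The back row can bend only where the rows below press on it. This idea, familiar from \cite{CH14}, gives the first part of the next result. Define
$$\Gamma_\pm=2x_1(a\pm\ell)-x_1(a)-x_1(a\pm2\ell).$$

\begin{proposition}\label{pgap}
Fix $m$, $\epsilon>0$ and $\Lambda$. There is a constant $A$ with the following property. If $(a,b)\in\mathcal B_\Lambda$, $\ell\le M/(4\Lambda)$, and both $\E\Gamma_+$ and $\E\Gamma_-$ are at least $A\sqrt\ell/M$, then
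\begin{equation}\label{gap}
\Pr\big(x_1(a)-x_m(a)>A\sqrt\ell/M\big)\le\epsilon .
\end{equation}
For $m=8q^2$ and $\epsilon=1/4$ the same hypotheses imply $d(a,b)\le C\sqrt\ell/M$.
\end{proposition}

\pf Condition as in Proposition \ref{pbar}, with $i_1=a-2\ell$ and $i_2=a+2\ell$. Mark the two points $(i_1,x_1(i_1))$, $(i_2,x_1(i_2))$, and the points $(j,x_{m+1}(j))$ for the full columns $j$ strictly between. Take the edge of their upper convex hull which lies over $[a,a+1]$. Let $j_-\le a<j_+$ be the columns of its ends, and $\lambda$ the affine function which extends it. The marked point at $i_2$ is the highest, so the slope $s$ of $\lambda$ satisfies
$$0<s\le\big(x_1(i_2)-x_1(i_1)\big)/(2\ell),\qquad \E s\le C/M .$$

Apply Proposition \ref{pbar}(ii) on $[i_1,i_2]$, and Proposition \ref{pbar}(i) on $[j_-,j_+]$. For a large constant $R$, the following three statements then hold together with probability at least $1-\epsilon/2$, where $\eta=R\sqrt\ell/M$.
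\begin{itemize}
\item $x_1\le\lambda+\eta$ on $[i_1,i_2]$.
\item $x_1\ge\lambda-\eta$ on $[j_-,j_+]$. Here (i) is used for one row, as $x_1(j_\pm)\ge\lambda(j_\pm)$.
\item If $i_1<j_-$ and $j_+<i_2$, then $x_m(a)\ge\lambda(a)-\eta$. In this case $x_m(j_\pm)\ge\lambda(j_\pm)$ by (\ref{full}).
\end{itemize}
If $j_-=i_1$ these give $|\Gamma_-|\le4\eta$, and if $j_+=i_2$ they give $|\Gamma_+|\le4\eta$. Otherwise they give $x_1(a)-x_m(a)\le2\eta$. By (\ref{lc}), $\Pr(|\Gamma_\pm|\le4\eta)\le CR/(A-4R)$. A large $A$ therefore gives (\ref{gap}).

For the last statement choose $y$ with $\E\nu(y)=m/2$ in column $a$. By Proposition \ref{pcov} and Chebyshev's inequality, $0<\nu(y)<m$ with probability at least $1-2q^2/m=3/4$. On this event $x_m(a)\le y<x_1(a)$. With (\ref{gap}), we find $|x_1(a)-y|\le A\sqrt\ell/M$ with probability at least $1/2$, and (\ref{lc}) completes the proof. \epf

\section{Scaled limits for uniformly distributed heights}
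\subsection{The exponent and the local shape}
Proposition \ref{pcomp} bounds the curvature in terms of the fluctuations, and Proposition \ref{pgap} does the reverse. Used together they determine both.

\begin{proposition}\label{pexp}
Fix $\Lambda$. For $(a,b)\in\mathcal B_\Lambda$ and $\ell\le M^{6/7}$,
\begin{equation}\label{exp}
d(a,b)\le CM^{-2/3},\qquad
\frac{c\ell}M-\frac{CM^{1/3}}\ell\le K_\ell(a,b)\le\frac{C\ell}M+\frac{CM^{1/3}}\ell .
\end{equation}
\end{proposition}

\pf Let $\ell_0=p\lceil M^{6/7}\rceil$. We first show that
\begin{equation}\label{l0}
K_{\ell_0}(a,b)\ge c\ell_0/M\qquad\mbox{on }\mathcal B_\Lambda,
\end{equation}
for every fixed $\Lambda$. Apply Proposition \ref{pflat} with $3\Lambda$ in place of $\Lambda$ and with $L\ge2\Lambda M$. By (\ref{tel}), the model of length $L'$ has a site with $a',b'\ge\Lambda M$ and $K_{\ell_0}(a',b')\ge c\ell_0/M$. Compare it with $(a,b)$ by (\ref{comp}). According to (\ref{slope}) the error is ${\rm O}(M^{2/3}/\ell_0)={\rm o}(\ell_0/M)$, and (\ref{l0}) follows.

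Next let $(a,b)\in\mathcal B_{3\Lambda}$ and $\ell\le\ell_0$. In the model of length $a+b+4\ell_0$, (\ref{l0}) and (\ref{tel}) show that $g$ increases by at least $c\ell_0/M$ between the columns $a+\ell_0$ and $a+3\ell_0$. By (\ref{tel}) with spacing $\ell$, this model has a column $a'\in[a+\ell_0,a+4\ell_0]$ at which $K_\ell\ge c\ell/M$. Its site satisfies $a'\ge a$ and $b'\ge b$. So by (\ref{comp}),
\begin{equation}\label{low}
K_\ell(a,b)\ge c\ell/M-Cd^*M/\ell,
\end{equation}
where $d^*$ is now the maximum of $d$ over the sites within distance $5\ell_0$ of $(a,b)$ in each coordinate.

Put $\Delta=\max(1,M^{2/3}d)$. For $(a,b)\in\mathcal B_{2\Lambda}$ let $\Delta^*$ be the maximum of $\Delta$ within distance $6\ell_0$ of $(a,b)$. Take
$$\ell=p\big\lceil C_2M^{2/3}\sqrt{\Delta^*}\,\big\rceil$$
with $C_2$ a large constant. By (\ref{slope}), $\ell\le CM^{5/6}\le\ell_0$. Then (\ref{low}) gives $K_\ell(a\pm\ell,b\mp\ell)\ge c\ell/(2M)$. Using (\ref{slope}) again, $\E\Gamma_\pm\ge c\ell^2/M^2\ge A\sqrt\ell/M$ once $C_2$ is large. Proposition \ref{pgap} now yields
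$$\Delta(a,b)\le C(\Delta^*)^{1/4}.$$
Starting from a site of $\mathcal B_\Lambda$ we can iterate this $\lceil\log M\rceil$ times without leaving $\mathcal B_{2\Lambda}$. Since $\Delta\le CM^{1/3}$ throughout, the outcome is $\Delta\le C$. This is the bound on $d$, for every $\Lambda$, and the lower bound on $K_\ell$ follows from (\ref{low}).

For the upper bound take the model of length $p\lfloor M/(p\Lambda)\rfloor$. By (\ref{slope}) and (\ref{tel}), a site in its middle third has $K_\ell\le C\ell/M$. Both coordinates of this site are smaller than those of $(a,b)$, so (\ref{comp}) applies. \epf

From (\ref{exp}) and (\ref{tel}), with $\ell$ of order $M^{2/3}$, we obtain
\begin{equation}\label{lip}
0\le g_L(j)-g_L(i)\le C(j-i+M^{2/3})/M
\end{equation}
for columns $i\le j$ in the range of (\ref{slope}).

We now fix $\delta\in(0,1/2)$ and single out a length $N$ with
\begin{equation}\label{ratio}
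\delta\le M/N\le1/\delta .
\end{equation}
Write $u=u_N$, let $I$ be the set of full columns in $[\delta N,(1-\delta)N]$, and put $n=p\lceil N^{11/15}\rceil$. For $i\in I$ define the slope and the relative curvature by
\begin{equation}\label{vk}
v_i=N\big(u(i+1)-u(i)\big),\qquad
\kappa_i=\frac Nn\log\frac{u(i)-u(i-n)}{u(i+n)-u(i)} .
\end{equation}
Both lie in $[c,C]$, by (\ref{slope}) and (\ref{exp}). At most columns the curvature is nearly constant, down to large multiples of $N^{2/3}$.

\begin{proposition}\label{preg}
There is a deterministic set $\mathcal E\subset I$ with $|\mathcal E|\le CN^{9/10}$ such that, for $i\in I\setminus\mathcal E$, for full columns $j$ with $|j-i|\le n$, and for $N^{2/3}\le\ell\le n$,
\begin{equation}\label{reg}
\Big|\frac N\ell K_\ell(j,N-j)-\kappa_i\Big|\le C\Big(\frac{N^{4/3}}{\ell^2}+\frac\ell n+N^{-1/30}\Big).
\end{equation}
\end{proposition}

\pf We trap the curvature between those of a slightly shorter and a slightly longer model. Put
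$$\kappa_i^\pm=(N/n)\,K_n(i\mp3n,\,N-i\mp3n).$$
By (\ref{comp}) and (\ref{exp}),
\begin{equation}\label{sand}
\kappa_i^--CN^{-2/15}\le\kappa_i\le\kappa_i^++CN^{-2/15}.
\end{equation}

In any of these models, $K_n$ at column $a$ lies between the least and the greatest of the numbers $g(j'+n)-g(j')$, $a-n\le j'<a$. By (\ref{tel}) and (\ref{lip}), each of these is within $C\ell/N$ of a sum of $n/\ell+{\rm O}(1)$ values of $K_\ell$, taken at full columns within $2n$ of $a$. So, up to an error $C\ell/n$, the number $(N/n)K_n$ lies between the least and the greatest value of $(N/\ell)K_\ell$ over those columns.

For $\kappa_i^+$ all the sites which occur in this way are below $(j,N-j)$ in both coordinates. For $\kappa_i^-$ they are all above it. Hence (\ref{comp}) and (\ref{exp}) give
$$\kappa_i^--C\Big(\frac{N^{4/3}}{\ell^2}+\frac\ell n\Big)\le\frac N\ell K_\ell(j,N-j)\le\kappa_i^++C\Big(\frac{N^{4/3}}{\ell^2}+\frac\ell n\Big).$$
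With (\ref{sand}), this proves (\ref{reg}) outside the set
$$\mathcal E=\{i\in I:\ \kappa_i^+-\kappa_i^->N^{-1/30}\}.$$

To bound $|\mathcal E|$ write $u^\pm(j)=u_{N\mp6n}(j\mp3n)$, and define $g^\pm$ likewise. By (\ref{mono}), $u^-(j-6n)\le u^+(j)\le u^-(j+6n)$, so $|u^+-u^-|\le Cn/N$ away from the ends. Compare the increments of $u^+$ and $u^-$ over $\lceil\sqrt{nN}\rceil$ columns and use (\ref{lip}). This gives
$$|g^+-g^-|\le C\sqrt{n/N}\le CN^{-2/15}.$$
Along each progression of difference $n$ in $I$, the sums of $K_n$ in the two models telescope, and so they differ by at most $CN^{-2/15}$. There are $n/p$ such progressions, whence
$$\sum_{i\in I}(\kappa_i^+-\kappa_i^-)\le CN^{13/15}.$$
By (\ref{sand}) each term is at least $-CN^{-2/15}$. Therefore $|\mathcal E|\le CN^{13/15+1/30}=CN^{9/10}$. \epf

\subsection{Scaled heights along the back row}
Random continuous functions $\mathcal L_1>\mathcal L_2>\cdots$ on $\mathbb R$ are said to have the \emph{Brownian Gibbs property} \cite{CH14} if the following holds. Given everything else, any finite set of consecutive curves on a compact interval is distributed as independent standard Brownian bridges, conditioned to avoid each other and the neighbouring curves. Convergence of ensembles will mean convergence in distribution, uniformly on compact sets of $(k,t)$. For $i\in I$ define
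\begin{equation}\label{X}
\mathcal X^N_k(t)=\frac{N^{2/3}}{v_i}\Big(x_k(i+tN^{2/3})-u(i)\Big)-tN^{1/3}
\end{equation}
when $i+tN^{2/3}$ is a full column, and interpolate linearly in between.

\begin{proposition}\label{ptight}
Let $N\to\infty$ subject to (\ref{ratio}), with $i\in I$ arbitrary. The ensembles $\mathcal X^N$ are tight. Every limit point $\mathcal X$ has the Brownian Gibbs property, and $\sup_t\Var\,\mathcal X_1(t)<\infty$.
\end{proposition}

\pf Fix $m$ and a compact range of $t$. By (\ref{lip}) and (\ref{exp}), $\E|\mathcal X^N_1(t)|\le C$. By (\ref{exp}), Proposition \ref{pgap} applies with $\epsilon=1/2$ and $\ell$ a large multiple of $N^{2/3}$. Together with (\ref{lc}) it gives $\E|\mathcal X^N_m(t)|\le C$.

For an interval $J=[j,j+w]$ with full ends let
$$Q(J)=\frac N{v_iw}\big(x_m(j+w)-x_m(j)\big)\ge0 .$$
If $w$ is of order $N^{2/3}$, the bound just proved gives $\E|Q(J)-1|\le CN^{-1/3}$. If $J$ has left and right halves $J_1,J_2$ with full ends, then Proposition \ref{pbar}(i), applied to the chord of row $m$, gives
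\begin{equation}\label{half}
\E\big(Q(J)-Q(J_1)\big)_+=\E\big(Q(J_2)-Q(J)\big)_+\le Cw^{-1/2}\,\E Q(J).
\end{equation}

Start from any $J$ with $w\le N^{2/3}$, and double it repeatedly to the left until its length reaches $N^{2/3}$. The factors $w^{-1/2}$ decrease geometrically. So (\ref{half}) shows first that $\E Q(J)\le C$, and then that $\E(Q(J)-1)_+\le Cw^{-1/2}$. Doubling to the right bounds $\E(1-Q(J))_+$ in the same way. Thus $\E|\mathcal X^N_m(t)-\mathcal X^N_m(t')|\le C|t-t'|^{1/2}$, and by (\ref{lc}) the fourth moment of the increment is at most $C|t-t'|^2$. Kolmogorov's criterion gives tightness. Since the rows are increasing, the values of (\ref{X}) at the other columns are asymptotic to the interpolated ones. The bound on the variance follows from (\ref{exp}) and (\ref{lc}).

Let $\mathcal X$ be a limit point and fix $t$. We show by induction on $k$ that $\mathcal X_k(t)>\mathcal X_{k+1}(t)$ almost surely. The difference is non-negative, and is either constant or free of atoms. So it is enough to show that it is positive with positive probability. Put $\mathcal X_0=+\infty$. By the induction hypothesis and continuity there are $y,R$ and $\eta,\theta>0$ such that, with positive probability,
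$$\mathcal X_{k+1}(t)<y,\qquad -R<\mathcal X_k(t\pm\theta)<y,\qquad \mathcal X_{k-1}>y+3\eta\ \mbox{ on }[t-\theta,t+\theta].$$
On the corresponding event at finite $N$, resample row $k$ on this interval. Discarding row $k+1$ only lowers it. A scaled free row stays below $y+2\eta$, and exceeds $y+\eta$ at $t$, with probability bounded away from zero. On that event it also obeys the constraint from row $k-1$. Hence the difference exceeds $\eta$ with probability bounded away from zero, as required.

Finally fix $m$ and $t_1<t_2$. Given the rest, the first $m$ rows between the corresponding full columns are independent free rows, affinely rescaled and conditioned on (\ref{ineq}). We may assume that the scaled end values and the scaled row $m+1$ converge almost surely. The scaled free rows then converge to standard Brownian bridges. A shift by at most $p$ columns is negligible in (\ref{X}), so (\ref{ineq}) becomes the condition of not crossing. Since the end values are strictly ordered, the limiting bridges avoid each other and $\mathcal X_{m+1}$ with positive probability, and touch without crossing with probability zero. So the conditional laws converge. This is the Gibbs property for the first $m$ curves, and it implies the property for any consecutive curves among them. \epf

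Let $\mathcal A_1>\mathcal A_2>\cdots$ denote the stationary Airy line ensemble. At each time its points form the determinantal process with the Airy kernel $K_{\rm Ai}$, and $\mathcal A_1(0)$ has the GUE Tracy--Widom distribution. We require the following theorem of Aggarwal and Huang \cite[Theorem 2.9]{AH23}.

\begin{proposition}\label{pAH}
Let $\mathcal L$ have the Brownian Gibbs property. Suppose that for each $\epsilon>0$ there is $C_\epsilon$ such that
$$\Pr\big(|\mathcal L_1(t)+2^{-1/2}t^2|\le\epsilon t^2+C_\epsilon\big)\ge1-\epsilon\qquad\mbox{for all }t\in\mathbb R .$$
Then $\mathcal L$ has the law of $2^{-1/2}(\mathcal A_k(t)-t^2)+\xi t+\zeta$, for a random pair $(\xi,\zeta)$ independent of $\mathcal A$.
\end{proposition}

\begin{theorem}\label{main}
Fix maps $\{\phi_k\}$ as in (\ref{phi}) and $\delta\in(0,1/2)$. Consider the model with uniform heights, $M$ rows and length $N$, where $\delta\le M/N\le1/\delta$ and $N$ is large.

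\smallskip\noindent
{\rm (a)} For every column $i\in[\delta N,(1-\delta)N]$,
$$cN^{-4/3}\le\Var\,x_1(i)\le CN^{-4/3}.$$

\noindent
{\rm (b)} Let $\mathcal E$ be the set of at most $CN^{9/10}$ columns given by Proposition \ref{preg}. With $v_i,\kappa_i$ as in (\ref{vk}), put
\begin{equation}\label{st}
\sigma_i=v_i(2\kappa_i)^{-1/3},\qquad \tau_i=(2/\kappa_i^2)^{1/3},\qquad j(t)=i+\lfloor t\tau_iN^{2/3}\rfloor .
\end{equation}
Then $\sigma_i,\tau_i\in[c,C]$, and along any sequence with $N\to\infty$ and $i\in I\setminus\mathcal E$,
\begin{equation}\label{lim}
\frac{x_k(j(t))-\E\,x_1(j(t))}{\sigma_iN^{-2/3}}\ \longrightarrow\ \mathcal A_k(t)-\E\mathcal A_1(0)
\end{equation}
in distribution, uniformly on compact sets of $(k,t)$.
\end{theorem}

\pf By Proposition \ref{ptight}, applied at a neighbouring full column, $N^{2/3}(x_1(i)-u(i))$ is tight. Its limit points are not constant, by the Gibbs property. Variances pass to the limit by log-concavity, and this proves (a).

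For (b) it is enough to consider a subsequence along which $\kappa_i\to\kappa$ and $\mathcal X^N\to\mathcal X$. The means of $\mathcal X_1^N$ then converge locally uniformly to $U(t)=\E\mathcal X_1(t)$, and $U(0)=0$. Take $\ell\sim TN^{2/3}$ in (\ref{reg}). In view of (\ref{lip}) the limit reads
$$|2U(t)-U(t-T)-U(t+T)-\kappa T^2|\le C\qquad(t\in\mathbb R,\ T\ge1).$$
So $V(t)=U(t)+\kappa t^2/2$ satisfies $|V(2t)-2V(t)|\le C$ for $|t|\ge1$. By iteration, $|V(t)|\le C(1+|t|)$.

Put $\tau=(2/\kappa^2)^{1/3}$ and $\gamma=(2\kappa)^{-1/3}$. Since the variance of $\mathcal X_1(t)$ is bounded, the ensemble $\tau^{-1/2}\mathcal X(\tau t)$ satisfies the hypotheses of Proposition \ref{pAH}. Hence we may write
$$\mathcal X_k(\tau t)=\gamma\big(\mathcal A_k(t)-t^2\big)+\xi t+\zeta$$
with $(\xi,\zeta)$ independent of $\mathcal A$. The bound on the variance forces $\xi$ to be constant.

It remains to show that $\zeta$ is constant. Let $\nu_N(y)$ count the $k$ with $\mathcal X^N_k(0)>y$. These counts converge jointly in distribution to the finite counts $\nu_\infty(y)$ for $\mathcal X$. By Proposition \ref{pcov}, $\Var\,\nu_N(y)\le q^2\E\nu_N(y)$. Tightness then forces the means, and so the second moments, to be bounded. The means therefore converge, and Fatou's lemma gives
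\begin{equation}\label{covlim}
\Cov(\nu_\infty(0),\nu_\infty(z))\le q^2\,\E\nu_\infty(0)<\infty\qquad\mbox{for all }z .
\end{equation}

Let $F(y)$ be the mean number of points $\gamma\mathcal A_k(0)$ above $y$, and let $z<0$. Given $\zeta$, the covariance of the two counts is non-negative. Indeed $K_{\rm Ai}$ is a projection, so the counts in sets $S\subset S'$ have covariance $\int_S\int_{\mathbb R\setminus S'}K_{\rm Ai}^2$. With $\zeta'$ an independent copy of $\zeta$, the left side of (\ref{covlim}) is thus at least
$$\tfrac12\,\E\Big[\big(F(-\zeta)-F(-\zeta')\big)\big(F(z-\zeta)-F(z-\zeta')\big)\Big].$$
The integrand is non-negative. The density $K_{\rm Ai}(y,y)$ is positive and tends to infinity as $y\to-\infty$. So, where $\zeta\ne\zeta'$, the integrand tends to infinity as $z\to-\infty$. By Fatou's lemma and (\ref{covlim}), $\zeta=\zeta'$ almost surely.

The constants $\xi,\zeta$ and the parabola cancel when the mean of the top curve is subtracted. What is left is (\ref{lim}). \epf

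In particular, $x_1(i)$ standardized by its mean and variance converges to the standardized GUE Tracy--Widom law. The convergence is uniform over all but ${\rm O}(N^{9/10})$ of the columns in $[\delta N,(1-\delta)N]$.

The scales (\ref{st}) can be checked against the solvable case. For the square lattice with $M=N$, the limiting back row is $x_0(S)=\frac12(1+\sqrt{S(2-S)})$, where $S=i/N$ \cite{FF11}. Substituting $v=x_0'$ and $\kappa=-x_0''/x_0'$ in (\ref{st}) gives
$$\sigma^3=\frac{(1-S)^4}{16\sqrt{S(2-S)}},\qquad \tau=\frac{(1-S)^2\sqrt{S(2-S)}}{2\sigma}.$$
These are the values found in \cite[Prop.~4.2]{FF11} from the asymptotics of Jacobi polynomials.

\section{Universality}
Theorem \ref{main} shows that the limit does not depend on the inequalities. We now remove the assumption that the heights are uniform.

Let $T_k(i)\in\{1,\dots,MN\}$ be the rank of $x_k(i)$ among all the heights. For any continuous $\mathcal D$, the array $T$ is a uniformly random linear extension of the partial order (\ref{ineq}). In the uniform case $x_k(i)$ is entry number $T_k(i)$ of a free row of length $MN$, and this row is independent of $T$. So $T_k(i)/(MN+1)$ has the same mean as $x_k(i)$, and the largest difference between the two arrays is ${\rm O}(N^{-1})$ in $L^2$. This is negligible on the scale $N^{-2/3}$, and we obtain the following.

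\begin{cor}
Let $T$ be a uniformly random linear extension of (\ref{ineq}), under the assumptions of Theorem \ref{main}. Then $\Var\,T_1(i)$ is of order $N^{8/3}$ for every $i\in[\delta N,(1-\delta)N]$. For $i\in I\setminus\mathcal E$ the limit (\ref{lim}) holds with $x$ replaced by $T/(MN+1)$.
\end{cor}

Next suppose $\mathcal D$ has a density $h$ which is continuous and positive on an open interval, and zero outside it. Let $H$ be its distribution function. As observed in \cite{FF11} for the square lattice, the variables $H(x_k(i))$ form the model with uniform heights. By (\ref{slope}), the values $u(j(t))$ stay in a compact subset of $(0,1)$. There $H^{-1}$ has the uniformly continuous positive derivative $1/(h\circ H^{-1})$. The mean value theorem then gives the general form of the result.

\begin{cor}
Let the heights have such a density $h$, and keep the other assumptions of Theorem \ref{main}. Let $u$, $\sigma_i$, $j(t)$ and $\mathcal E$ be those of the model with uniform heights. Along any sequence with $N\to\infty$ and $i\in I\setminus\mathcal E$,
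$$\frac{h(H^{-1}(u(i)))}{\sigma_iN^{-2/3}}\Big(x_k(j(t))-H^{-1}\big(u(j(t))\big)\Big)\ \longrightarrow\ \mathcal A_k(t)-\E\mathcal A_1(0).$$
\end{cor}

Two points are left open. We have not shown that $v_i$ and $\kappa_i$ converge when $i/N$ and $M/N$ do. Nor have we identified the limit at the columns of $\mathcal E$. There Theorem \ref{main}(a) and Proposition \ref{ptight} still hold, but our estimates allow the curvature to change abruptly, and so do not verify the hypothesis of Proposition \ref{pAH}. We expect that no columns need be excluded.

\end{document}
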